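# The Koecher–Vinberg theorem fails for relatively solid cones in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

By the Koecher–Vinberg theorem, a homogeneous, self-dual cone of finite dimension is the cone of squares of a Jordan algebra. Both hypotheses make sense in any real inner product space if the interior is replaced by the intrinsic core. We show that the conclusion then fails, even when the space is separable and complete in its order unit norm. We construct a solid, self-dual cone whose similarities act transitively on its intrinsic core, and which has every closed, pointed, solid cone of finite dimension as a retract. Neither this cone nor its bidual is the cone of a unital JB-algebra. It is determined up to isomorphism by two approximation properties. Its closure in $\ell_2$ is a self-dual cone in which every nonzero orbit is dense, although all derivations are scalar. An ultrapower gives a self-dual cone in a nonseparable Hilbert space whose automorphisms act transitively on its nonzero points, but which is not facially homogeneous in the sense of Connes.

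**Keywords:** Convex cone, intrinsic core, dual cone, self-dual cone, homogeneous cone, Jordan algebra, facial homogeneity

**Mathematics Subject Classification:** 46A40, 46B40, 17C65, 52A07, 90C25

## 1 Introduction

Nonnegative orthants, Lorentz cones and cones of positive semidefinite matrices coincide with their dual cones, and their automorphisms act transitively on their interiors. Koecher [15] and Vinberg [24] proved that, in finite dimension, these two properties characterize the cones of squares of Euclidean Jordan algebras. These are the cones underlying the primal-dual methods of Nesterov and Todd [21]. The theorem is also a basic tool in reconstructions of quantum theory (see Barnum, Ududec and van de Wetering [2]).

In function spaces, ordering cones often have empty interior. Khazayel, Farajzadeh, Günther and Tammer [14] therefore study the intrinsic core $\operatorname{icor}K$ of a convex cone $K$ together with that of its algebraic dual cone $K'$. They ask whether the two are nonempty simultaneously [14, Rem. 4.3]. Novo and Zălinescu [22] showed that $K$ may be relatively solid while $K'$ is not. We ask what remains of the finite-dimensional theory when the symmetry between a cone and its dual is assumed in the strong form of Koecher and Vinberg:

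*Let $K$ be a relatively solid cone that is self-dual for an inner product on its span. If the automorphisms of $K$ act transitively on $\operatorname{icor}K$, must $K$ come from a Jordan algebra?*

The standard examples satisfying these hypotheses all do. They include Lorentz cones in Hilbert spaces, the cone of $L_\infty[0,1]$ with the inner product of $L_2$, and the positive cone of a unital C\*-algebra with a faithful tracial state. The closest known theorems are also affirmative, but need other hypotheses:

- Chu [5] extended the Koecher–Vinberg theorem to cones with nonempty interior in a Hilbert space. This case covers only reflexive JB-algebras.
- Chu [6], Lemmens, Roelands and Wortel [17], and Roelands and Tiersma [23] characterize cones of JB-algebras through nonlinear symmetries. In particular, by [23], a complete order unit space is a JB-algebra exactly when its open cone has an order-anti-automorphism that is homogeneous of degree $-1$.
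- Connes [7] replaced transitivity by *facial homogeneity*. Bellissard and Iochum [3] and Iochum [13] related facially homogeneous self-dual cones to JBW-algebras. For self-dual cones of finite dimension, the two kinds of homogeneity agree (Bellissard, Iochum and Lima [4]).

We know of no earlier result that decides the question, and we answer it in the negative (Theorem 4.5). Incompleteness is not the cause. Our space is complete in its order unit norm, and passing to the bidual or to the Hilbert space completion does not produce a Jordan structure. Moreover, every closed, pointed, solid cone of finite dimension is a retract of our cone, whereas the cone over a square is never a retract of the cone of a unital JB-algebra.

The construction follows the scheme known from the Gurariĭ space [9, 16, 20] and the Poulsen simplex [18]; see Lupini [19] for a general framework. Here the scheme has to preserve an inner product while converging in the order unit norm, and it has to reach every point of the intrinsic core exactly. Two estimates that are independent of the dimension, Lemmas 3.1 and 3.3, make this possible.

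Section 2 fixes the terminology and gives the obstruction to a Jordan structure. Section 3 contains the perturbation results for self-dual cones. In Section 4, we construct the cone and prove the main theorem. Section 5 treats its closure in Hilbert space, and Section 6 records what remains open.

## 2 Preliminaries in linear spaces

### 2.1 Self-dual cones and their intrinsic cores

Let $E$ be a real linear space with algebraic dual $E'$, and let $K\subseteq E$ be a convex cone. Put
$$K':=\{x'\in E'\mid \forall\,y\in K:\ x'(y)\ge0\},\qquad [0,k]:=K\cap(k-K).$$
A point $k\in K$ belongs to $\operatorname{icor}K$ if and only if for each $x\in\operatorname{span}K$ there is $\lambda>0$ with $\lambda k\pm x\in K$ (cf. [14, Prop. 2.13]). The cone is *relatively solid* if such a point exists, and *solid* if in addition $\operatorname{span}K=E$. In the latter case we set
$$\|x\|_k:=\inf\{\lambda>0\mid \lambda k\pm x\in K\}.$$
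Different points $k\in\operatorname{icor}K$ give equivalent seminorms. An *automorphism* of $K$ is a linear bijection of $E$ that maps $K$ onto $K$. A solid cone is *homogeneous* if its automorphisms act transitively on $\operatorname{icor}K$.

Now let $E$ carry an inner product $\langle\cdot,\cdot\rangle$ with norm $|\cdot|$. A set is *acute* if any two of its elements have a nonnegative inner product. The cone $K$ is *self-dual* if
$$K=\{x\in E\mid\forall\,y\in K:\ \langle x,y\rangle\ge0\}.$$

**Definition 2.1** *A* system *is a triple $(E,K,k)$, where $K$ is a solid, self-dual cone in the inner product space $E$, and $k\in\operatorname{icor}K$ satisfies $|k|=1$. It is* finite *if $\dim E<\infty$. Completeness and separability of a system refer to $\|\cdot\|_k$.*

**Lemma 2.2** *In a system $(E,K,k)$, the following hold:*

1° *For $\lambda\ge0$, we have $\|x\|_k\le\lambda$ if and only if $\lambda k\pm x\in K$, if and only if $|\langle x,y\rangle|\le\lambda\langle k,y\rangle$ for all $y\in K$.*

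2° *$|x|\le\|x\|_k$, the cone $K$ is closed for both norms, and $\langle k,y\rangle>0$ for $y\in K\setminus\{0\}$.*

3° *$x\in K$ if and only if $\big\|\,\|x\|_k\,k-x\big\|_k\le\|x\|_k$.*

4° *If the system is finite, there is $\kappa\ge1$ with $|v|\le\kappa\langle k,v\rangle$ for all $v\in K$.*

5° *If $x'\in\operatorname{icor}K'$, there is $c>0$ with $x'(x)\ge c\|x\|_k$ for all $x\in K$.*

**Proof:** Assertion 1° follows from self-duality, and it implies 3° and the strict positivity in 2°. If $\lambda k\pm x\in K$, then $\lambda^2-|x|^2=\langle\lambda k+x,\lambda k-x\rangle\ge0$. This gives the rest of 2°. Assertion 4° follows by compactness.

If 5° fails, take $x_n\in K$ with $\|x_n\|_k=1$ and $x'(x_n)\le4^{-n}$. By 1°, there are $y_n\in K$ with $\langle k,y_n\rangle=1$ and $\langle x_n,y_n\rangle\ge\frac12$. Then $y':=\sum_n2^{-n}\langle y_n,\cdot\rangle$ belongs to $K'$ and $y'(x_n)\ge2^{-n-1}$. Hence $\lambda x'-y'\notin K'$ for every $\lambda$, a contradiction. □

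The next proposition shows that a complete counterexample must depart from the situation considered in [14, Rem. 4.3]. It will not be needed later.

**Proposition 2.3** *Let $(E,K,k)$ be a complete system with $K$ homogeneous. If $\langle k,\cdot\rangle\in\operatorname{icor}K'$, then $K$ is the cone of squares of a unital Jordan algebra.*

**Proof:** By Lemma 2.2 (2°, 5°), the base $\{y\in K\mid\langle k,y\rangle=1\}$ is bounded for $|\cdot|$. By Lemma 2.2 (1°), the two norms are then equivalent, so $E$ is a Hilbert space. The base is weakly compact, so the interior of $K$ consists of the vectors that are strictly positive on $K\setminus\{0\}$. Automorphisms of $K$ are bounded for $\|\cdot\|_k$. Now apply [5, Th. 3.1]: a homogeneous open cone in a Hilbert space that is self-dual in this sense is the interior of the closed cone of squares of a unital JH-algebra. □

The following observation goes back to Barker and Foran [1].

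**Lemma 2.4** *Every acute subset of a Euclidean space is contained in a self-dual cone.*

**Proof:** Take a maximal acute set $D$ containing it. A vector that is nonnegative on $D$ can be added to $D$, so it already belongs to $D$. Hence $D$ equals its dual cone. □

### 2.2 Markov maps

Let $(F,C,e)$ be a finite system, with unit ball $\mathbb B_F:=\{z\in F\mid\|z\|_e\le1\}$, and let $(E,K,k)$ be any system. For linear $f:F\to E$, put $\|f\|:=\max_{z\in\mathbb B_F}\|fz\|_k$, and let $f^*:E\to F$ be the adjoint. We call a linear map $B:F\to E$ a *Markov map* if
$$B(C)\subseteq K,\qquad Be=k,\qquad |Bz|\le|z|\quad(z\in F).$$
Then $B^*(K)\subseteq C$ by self-duality. Also $B^*k=e$, because $\langle B^*k,e\rangle=1$ and $|B^*k|\le1$. Thus $B$ and $B^*$ are contractions for the order unit norms. The *defect* of $B$ is given by
$$d_B(z):=\|z-B^*Bz\|_e,\qquad d(B):=\max_{z\in\mathbb B_F}d_B(z)\le2 .$$
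An *embedding* is a Markov map with $d(B)=0$. It preserves the inner product and the order unit norm.

### 2.3 Retracts of Jordan cones

A cone $C\subseteq F$ is a *retract* of $K\subseteq E$ if there are linear maps $j:F\to E$ and $r:E\to F$ with $j(C)\subseteq K$, $r(K)\subseteq C$ and $rj=\mathrm{id}$.

About a unital JB-algebra $M$ we use only that its positive cone $M_+$ is the set of squares, and that $\|p\|p-p^2\in M_+$ for $p\in M_+$ (see [11, Ch. 3]). The next lemma is in the spirit of the theorem of Effros and Størmer [8] on positive projections.

**Lemma 2.5** *The cone $C:=\{(t,x,y)\in\mathbb R^3\mid |x|\le t,\ |y|\le t\}$ is not a retract of the positive cone of any unital JB-algebra.*

**Proof:** Suppose that $j$ and $r$ exist. Let $\ell$ be one of the four functionals $t\pm x$, $t\pm y$. The quadratic form $q_\ell(z):=\ell\big(r((jz)^2)\big)$ is positive semidefinite. For $z\in C$, it is at most $\|jz\|\,\ell(z)$. It therefore vanishes on $C\cap\ker\ell$, which spans $\ker\ell$, and so $q_\ell=c_\ell\,\ell^2$. The Cauchy–Schwarz inequality for the positive functional $\ell\circ r$ gives $\ell(z)^2\le\ell(r1)\,q_\ell(z)$. Hence $c_\ell>0$.

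Since $q_\ell$ depends linearly on $\ell$, we obtain
$$c_1(t+x)^2+c_2(t-x)^2=c_3(t+y)^2+c_4(t-y)^2$$
with positive coefficients. This is false at $(0,1,0)$. □

## 3 New perturbation properties of self-dual cones

We first show that a Markov map becomes an embedding after the target is enlarged. The underlying isometry is the usual dilation of a contraction (Halmos [10]). The point is that a self-dual cone can be chosen in which the correction is small in the order unit norm.

**Lemma 3.1** *Let $B$ be a Markov map between finite systems $(F,C,e)$ and $(F_1,C_1,e_1)$. Then there are a finite system $(F_1\oplus\mathbb R^d,D,e_1)$ with $C_1\subseteq D$ and an embedding $i$ of $(F,C,e)$ into it such that*
$$\|iz-Bz\|_{e_1}\le\sqrt{2d_B(z)}\qquad\text{for all }z\in\mathbb B_F.$$
*Here the direct sum is orthogonal.*

**Proof:** Put $\Delta:=(\mathrm{id}-B^*B)^{1/2}$, $G:=F_1\oplus\Delta(F)$ and $iz:=(Bz,\Delta z)$. Then $i$ preserves the inner product, and $ie=(e_1,0)$. For $z\in\mathbb B_F$, let $\rho(z):=\sqrt{2d_B(z)}$. Since $d_B(z)\le2$ and $|\Delta z|^2\le|\Delta^2z|\,|z|\le d_B(z)$, we have
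$$\rho(z)\ge\|\Delta^2z\|_e\qquad\text{and}\qquad\rho(z)\ge|\Delta z|.\tag{1}$$
With $a_z:=(\rho(z)e_1,\Delta z)$, consider
$$A:=(C_1\times\{0\})\ \cup\ i(C)\ \cup\ \{a_z\mid z\in\mathbb B_F\}.$$
We check that $A$ is acute. The first component of every element of $A$ lies in $C_1$, which settles all pairs involving $C_1\times\{0\}$. The set $i(C)$ is acute. The second inequality in (1) gives $\langle a_z,a_w\rangle\ge0$. For $v\in C$, the first inequality and Lemma 2.2 (1°) give
$$\langle a_z,iv\rangle=\rho(z)\langle e,v\rangle+\langle\Delta^2z,v\rangle\ge0 .$$

Let $D\supseteq A$ be a self-dual cone in $G$, as provided by Lemma 2.4. Since $a_z,a_{-z}\in D$, we have $\rho(z)(e_1,0)\pm(0,\Delta z)\in D$. Together with $C_1\subseteq D$, this shows that $(e_1,0)\in\operatorname{icor}D$ and proves the estimate. □

Next we correct maps that are almost Markov. For a unit vector $e$, let $Q_ez:=z-\langle e,z\rangle e$. Consider a linear map $f$ from a finite system $(F,C,e)$ to a system $(E,K,k)$ with $|fz|\le(1+\eta)|z|$. Put
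$$Rz:=\langle e,z\rangle k,\qquad g:=R+Q_kfQ_e .$$
A direct computation gives
$$gz-fz=\langle e,z\rangle(k-fe)-\langle f^*k-e,Q_ez\rangle\,k.\tag{2}$$
Suppose that $\eta\le t\le\frac12$ and $(g+tR)(C)\subseteq K$. Then
$$B:=(1-t)g+tR\ \text{ is a Markov map with }\ \|B-g\|\le4t.\tag{3}$$
Indeed, $B=(1-t)(g+tR)+t^2R$ maps $C$ into $K$. The formula $B=R+(1-t)Q_kfQ_e$ shows that $Be=k$ and $|Bz|\le|z|$. Finally, $B-g=\frac t{1-t}(R-B)$, where $\|R\|=\|B\|=1$.

**Lemma 3.2** *For every finite system $(F,C,e)$ and every $\varepsilon>0$, there is $\eta>0$ with the following property. If $(E,K,k)$ is any system and $f:F\to E$ is linear with*
$$|fz|\le(1+\eta)|z|\ \ (z\in F),\qquad\|fe-k\|_k\le\eta,\qquad fv+\eta|v|k\in K\ \ (v\in C),$$
*then there is a Markov map $B$ with $\|B-f\|\le\varepsilon$.*

**Proof:** Let $\eta\le1$. We have $|f^*k-e|^2\le(1+\eta)^2-2(1-\eta)+1\le5\eta$. By (2), $\|gz-fz\|_k\le4\sqrt\eta\,|z|$. Hence $gv+5\sqrt\eta\,|v|k\in K$ for $v\in C$. Take $\kappa$ for $(F,C,e)$ from Lemma 2.2 (4°). For small $\eta$, (3) applies with $t:=5\kappa\sqrt\eta$ and gives $\|B-f\|\le24\kappa\sqrt\eta$. □

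If only the distinguished point is changed, the constants do not depend on the system.

**Lemma 3.3** *Let $(E,K,k)$ be a system, and let $F\subseteq E$ be a subspace such that $(F,C,e)$, with $C:=K\cap F$, is a finite system. If $\|e-k\|_k\le\eta\le\frac18$, then there is a Markov map $B$ from $(F,C,e)$ to $(E,K,k)$ with*
$$\|Bz-z\|_k\le18\eta\quad(z\in\mathbb B_F)\qquad\text{and}\qquad d(B)\le30\eta .$$

**Proof:** Let $f$ be the inclusion map. Then (2) reads
$$gz-z=\langle e,z\rangle(k-e)-\langle k-e,Q_ez\rangle k,$$
so $\|gz-z\|_k\le2\eta$ on $\mathbb B_F$. For $v\in C$, we have $|\langle k-e,v\rangle|\le\eta\langle k,v\rangle\le2\eta\langle e,v\rangle$. Since also $|\langle k-e,e\rangle|\le\eta$, it follows that
$$\|gv-v\|_k\le4\eta\langle e,v\rangle\qquad(v\in C).\tag{4}$$
Thus (3) applies with $t:=4\eta$ and gives the first estimate.

For $v\in C$, write $v-Bv=tv+(1-t)(v-gv)-t\langle e,v\rangle k$. For $z\in\mathbb B_F$, Lemma 2.2 (1°, 2°) and (4) yield
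$$|\langle z-B^*z,v\rangle|=|\langle z,v-Bv\rangle|\le3t\langle e,v\rangle .$$
Hence $\|z-B^*z\|_e\le12\eta$, and $d_B(z)\le12\eta+\|B^*(z-Bz)\|_e\le30\eta$. □

## 4 A homogeneous, self-dual cone without Jordan structure

We isolate two properties that determine a system. We then construct one cone that has them at every unit vector of its intrinsic core.

**Definition 4.1** *A separable, complete system $(E,K,k)$ is* universal *if the following hold for every $\varepsilon>0$:*

(U1) *Every finite subset of $E$ lies within $\|\cdot\|_k$-distance $\varepsilon$ of the range of an embedding of a finite system.*

(U2) *For every Markov map $B$ from a finite system $(F,C,u)$ to $(E,K,k)$, there is an embedding $h$ with $\|hz-Bz\|_k\le\sqrt{2d_B(z)}+\varepsilon$ for all $z\in\mathbb B_F$.*

### 4.1 Uniqueness

**Theorem 4.2** *If $(E,K,k)$ and $(\tilde E,\tilde K,\tilde k)$ are universal, then there is a linear bijection $U:E\to\tilde E$ that preserves the inner product and satisfies $U(K)=\tilde K$ and $Uk=\tilde k$.*

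**Proof:** All distances in this proof refer to the order unit norms.

Let $f:F\to E$ and $g:F\to\tilde E$ be embeddings of one finite system, let $A\subseteq E$ be finite, and let $\sigma>0$. For any embedding $f_1:F_1\to E$, the map $f_1f_1^*$ is a contraction that fixes the range of $f_1$. By (U1), applied to $A$ and a basis of $f(F)$, we can therefore choose $f_1$ so that
$$\|f_1f_1^*x-x\|_k\le\sigma\qquad\text{for all }x\in A\cup f(\mathbb B_F).$$
The map $B:=gf^*f_1:F_1\to\tilde E$ is Markov. Given $y\in\mathbb B_F$, put $z:=f_1^*fy\in\mathbb B_{F_1}$. Then $f_1z$ is within $\sigma$ of $fy$, so $f^*f_1z$ is within $\sigma$ of $y$. Consequently, $Bz$ is within $\sigma$ of $gy$, and $B^*Bz=f_1^*f(f^*f_1z)$ is within $\sigma$ of $z$. By (U2), there is an embedding $g_1:F_1\to\tilde E$, independent of $y$, with
$$\|g_1z-gy\|_{\tilde k}\le\sqrt{2\sigma}+2\sigma .$$

Fix dense sequences in $E$ and $\tilde E$. Start with the one-dimensional system and repeat this step, exchanging the roles of the two spaces each time. We obtain embeddings $f_n:F_n\to E$ and $g_n:F_n\to\tilde E$ with two properties:

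(a) For each $y\in\mathbb B_{F_n}$, there is $z\in\mathbb B_{F_{n+1}}$ such that $(f_{n+1}z,g_{n+1}z)$ is within $2^{-n}$ of $(f_ny,g_ny)$ in both coordinates.

(b) For even $n$, the first $n$ terms of the dense sequence in $E$ are within $2^{-n}$ of $f_{n+1}(F_{n+1})$. For odd $n$, the same holds for $\tilde E$ and $g_{n+1}(F_{n+1})$.

Let $\Gamma_n:=\{(f_ny,g_ny)\mid y\in F_n\}$, and let $\Gamma$ consist of the points of $E\times\tilde E$ whose distance to $\Gamma_n$ tends to zero. This is a closed linear subspace containing $(k,\tilde k)$. Every $(a,b)\in\Gamma$ satisfies $\|a\|_k=\|b\|_{\tilde k}$ and $|a|=|b|$. By completeness, both coordinate projections of $\Gamma$ are closed. By (a), the point $(f_ny,g_ny)$ is within $2^{1-n}\|y\|$ of $\Gamma$. By (b), both projections are therefore dense.

Thus $\Gamma$ is the graph of a linear bijection $U$ that preserves both norms and maps $k$ to $\tilde k$. Lemma 2.2 (3°) gives $U(K)=\tilde K$. □

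### 4.2 Existence

An *extension* of a finite system $(F,C,e)$ is a self-dual cone $D\subseteq F\oplus\mathbb R^d$ with $C\subseteq D$ and $e\in\operatorname{icor}D$. For fixed $d$, we measure the distance between two extensions by the Hausdorff distance of their intersections with the Euclidean unit sphere. This metric is separable.

We construct an increasing sequence of finite systems $(F_n,C_n,e)$, starting with $F_0=\mathbb Re$. Once $F_n$ is defined, choose a countable family $\mathcal D_n$ of its extensions that is dense for every $d$. Enumerate the tasks so that each $D\in\mathcal D_n$ is treated at some step $m\ge n$.

At that step, consider the orthogonal projection $F_n\oplus\mathbb R^d\to F_n\subseteq F_m$. It maps $D$ into $C_n$ by self-duality, so it is a Markov map, and its defect vanishes on $F_n$. Let $(F_{m+1},C_{m+1},e)$ be the system that Lemma 3.1 provides for this map. The resulting sequence has the following property:

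(E) *For every $D\in\mathcal D_n$, there is an embedding of $(F_n\oplus\mathbb R^d,D,e)$ into some $(F_m,C_m,e)$ that is the identity on $F_n$.*

The inclusions $F_n\subseteq F_{n+1}$ are embeddings. Let $E$ be the completion of $\bigcup_nF_n$ for the common order unit norm, and let $K$ be the closure of $\bigcup_nC_n$ in $E$.

**Lemma 4.3** *$(E,K,e)$ is a separable, complete system. The orthogonal projections $\pi_n:E\to F_n$ satisfy $\pi_n(K)=K\cap F_n=C_n$, and $\|\pi_nx-x\|_e\to0$ for all $x\in E$.*

**Proof:** By Lemma 2.2 (2°), the inner product extends continuously to a positive semidefinite form on $E$. On each $F_m$ with $m\ge n$, the map $\pi_n$ is the adjoint of an embedding. Hence it extends to a contraction on $E$ with $\pi_n(K)=C_n$, and $\pi_nx\to x$ by density. If $|x|=0$, then $\pi_nx=0$ for all $n$, so $x=0$. The form is therefore an inner product.

The cone $K$ is acute. If $x$ is nonnegative on $K$, then $\pi_nx\in C_n$ for all $n$, so $x\in K$. Thus $K$ is self-dual. Finally, $\lambda e\pm x\in K$ holds exactly when $\|\pi_nx\|_e\le\lambda$ for all $n$. Hence $e\in\operatorname{icor}K$, and the norm of $E$ is $\|\cdot\|_e$. □

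**Theorem 4.4** *For every $k\in\operatorname{icor}K$ with $|k|=1$, the system $(E,K,k)$ is universal.*

**Proof:** Put $k_n:=\pi_nk/|\pi_nk|$. Since $k-ce\in K$ for some $c>0$, the triple $(F_n,C_n,k_n)$ is a finite system. Moreover, $\|k_n-k\|_k\to0$, so the ratio of $\|\cdot\|_{k_n}$ and $\|\cdot\|_k$ tends to $1$ uniformly on $E\setminus\{0\}$.

*Step 1: an approximate form of* (U2). Let $B$ be a Markov map from a finite system $(F,C,u)$ to $(E,K,k)$, and let $\varepsilon>0$. We claim that there is a Markov map $\hat B$ between the same systems with
$$d(\hat B)\le\varepsilon,\qquad\|\hat Bz-Bz\|_k\le\sqrt{2d_B(z)}+\varepsilon\quad(z\in\mathbb B_F).\tag{5}$$

Apply Lemma 3.2 to the maps $\pi_nB$. For large $n$, it gives Markov maps $B_n$ into $(F_n,C_n,k_n)$ with $B_n\to B$ uniformly on $\mathbb B_F$. As $F$ is fixed and has finite dimension, also $d_{B_n}\to d_B$ uniformly on $\mathbb B_F$.

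Lemma 3.1 gives finite systems $(G_n,D_n,k_n)$ and embeddings $i_n:F\to G_n$ with
$$\sqrt{2d_{B_n}(z)}\,k_n\pm(i_nz-B_nz)\in D_n\qquad(z\in\mathbb B_F).\tag{6}$$
The vectors in (6) have Euclidean norm at most $4$. Since $e$ dominates a positive multiple of $k_n$, the cone $D_n$ is an extension of $(F_n,C_n,e)$. Choose $\hat D_n\in\mathcal D_n$ so close to $D_n$ that
$$w+\tfrac1n|w|\,k_n\in\hat D_n\qquad\text{for all }w\in D_n.\tag{7}$$
This is possible. Indeed, let $\sigma$ be the distance between the two cones, and take $\kappa$ for $(G_n,D_n,k_n)$ from Lemma 2.2 (4°). The inner product of the vector in (7) with any unit vector of $\hat D_n$ is at least $|w|\big(\frac1n(\frac1\kappa-\sigma)-\sigma\big)$. This is nonnegative for small $\sigma$, and $\hat D_n$ is self-dual.

By (E), there is a linear map $\theta_n:G_n\to E$ that preserves the inner product, fixes $F_n$ pointwise, and maps $\hat D_n$ into $K$. Put $f_n:=\theta_ni_n$. Then $f_n$ preserves the inner product and $f_nu=k_n$. By (7), we have $f_nv+\frac2n|v|k\in K$ for $v\in C$ and large $n$. By (6) and (7),
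$$\|f_nz-B_nz\|_{k_n}\le\sqrt{2d_{B_n}(z)}+\tfrac4n\qquad(z\in\mathbb B_F).$$
Lemma 3.2 now gives Markov maps $\hat B_n$ into $(E,K,k)$ with $\|\hat B_n-f_n\|\to0$. Since $f_n^*f_n=\mathrm{id}$, we have $d(\hat B_n)\to0$. Thus $\hat B_n$ satisfies (5) for large $n$.

*Step 2:* (U2). Choose $\varepsilon_j>0$ with $\sum_{j\ge1}(\varepsilon_j+\sqrt{2\varepsilon_j})\le\varepsilon$. Starting with $B^{(0)}:=B$, obtain $B^{(j)}$ from $B^{(j-1)}$ by Step 1 with tolerance $\varepsilon_j$. For $j\ge1$,
$$\|B^{(j+1)}-B^{(j)}\|\le\sqrt{2\varepsilon_j}+\varepsilon_{j+1}.$$
Since $E$ is complete and $K$ is closed, these maps converge to a Markov map $h$. It has defect zero and satisfies the estimate in (U2).

*Step 3:* (U1). Apply Lemma 3.3 to $(F_n,C_n,k_n)$, and then (U2) to the resulting Markov maps. Because the constants in Lemma 3.3 do not depend on $n$, we obtain embeddings $h_n$ of $(F_n,C_n,k_n)$ into $(E,K,k)$ with
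$$\|h_nz-z\|_k\le\delta_n\|z\|_{k_n}\quad(z\in F_n),\qquad\delta_n\to0 .$$
Hence $h_n\pi_nx\to x$ for every $x\in E$. □

### 4.3 The main theorem

**Theorem 4.5** *The cone $K$ is solid and self-dual, and $E$ is a separable Banach space in each of its order unit norms. Moreover, the following hold:*

1° *For all $k,\tilde k\in\operatorname{icor}K$ with $|k|=|\tilde k|$, some automorphism of $K$ that preserves the inner product maps $k$ to $\tilde k$. In particular, $K$ is homogeneous.*

2° *For every $k\in\operatorname{icor}K$, the functionals $\langle y,\cdot\rangle$ with $y\in[0,k]$ are $\sigma(E',E)$-dense in $K'\cap(\langle k,\cdot\rangle-K')$.*

3° *Every finite system embeds into $(E,K,e)$. Every closed, pointed, solid, convex cone of finite dimension is a retract of $K$.*

4° *Neither $K$ nor the positive cone of the Banach bidual $E^{**}$ is a retract of the positive cone of a unital JB-algebra. In particular, neither is isomorphic to such a cone.*

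5° $\operatorname{icor}K'=\emptyset$.

**Proof:**

1° After scaling, we may assume $|k|=1$. Combine Theorems 4.2 and 4.4.

2° By 1°, it suffices to treat $k=e$. Let $x'$ belong to the stated interval. Its restriction to $F_n$ equals $\langle y_n,\cdot\rangle$ for some $y_n\in F_n$, and self-duality gives $y_n,\ e-y_n\in C_n$. Since $x'$ is continuous for $\|\cdot\|_e$, we get $\langle y_n,x\rangle=x'(\pi_nx)\to x'(x)$ for all $x\in E$.

3° For a finite system $(F,C,u)$, apply (U2) to the Markov map $z\mapsto\langle u,z\rangle e$. The resulting embedding and its adjoint show that $C$ is a retract of $K$.

It remains to show that a closed, pointed, solid, convex cone $C\subseteq\mathbb R^d$ is a retract of a self-dual cone of finite dimension. Let $C^*$ be its dual for the standard product. Take interior points $a$ of $C^*$ and $b$ of $C$. For large $N>0$, the cones $C$ and $C^*$ are acute for the forms
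$$\alpha(x,y):=2\,x\cdot y+N(a\cdot x)(a\cdot y),\qquad\beta(p,q):=2\,p\cdot q+N(b\cdot p)(b\cdot q),$$
respectively. Define an inner product on $\mathbb R^d\times\mathbb R^d$ by
$$\langle(x,p),(y,q)\rangle:=\alpha(x,y)+\beta(p,q)+x\cdot q+p\cdot y .$$
The set $(C\times\{0\})\cup(\{0\}\times C^*)$ is acute, so it lies in a self-dual cone $D$. Put $jx:=(x,0)$, and define $r$ by $r(w)\cdot q=\langle w,(0,q)\rangle$. Then $j(C)\subseteq D$, $r(D)\subseteq C^{**}=C$ and $rj=\mathrm{id}$.

4° By 3°, the cone in Lemma 2.5 is a retract of $K$, through maps $j$ and $r$ that are continuous. Through $j$ and $r^{**}$, it is also a retract of the positive cone of $E^{**}$. Since retractions compose, Lemma 2.5 applies.

5° An embedding of $(\mathbb R^n,\mathbb R^n_+,n^{-1/2}(1,\dots,1))$ represents $e$ as a sum of $n$ elements of $K$, each of order unit norm one. For $x'\in\operatorname{icor}K'$, Lemma 2.2 (5°) would give $x'(e)\ge cn$ for all $n$. □

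**Remark 4.6** *Assertion 2° is the density condition for self-polar forms introduced by Woronowicz [25]; see also Connes [7] and Haagerup and Hanche-Olsen [12]. Thus the Koecher–Vinberg theorem is not restored by adding this condition to self-duality.*

## 5 Application to self-dual cones in Hilbert spaces

Let $H\cong\ell_2$ be the completion of $(E,|\cdot|)$, and let $P$ be the closure of $K$ in $H$.

A bounded operator $X$ is a *derivation* of a self-dual cone if $\exp(tX)$ preserves the cone for all $t\in\mathbb R$. Differentiation at $t=0$ then gives
$$\langle Xv,w\rangle=0\qquad\text{for all orthogonal elements }v,w\text{ of the cone}.\tag{8}$$
For a face $\Phi$, let $\Phi^\perp$ be the set of elements of the cone orthogonal to $\Phi$, and let $\Pi_\Phi$ be the orthogonal projection onto the closed span of $\Phi$. The cone is *facially homogeneous* if $\Pi_\Phi-\Pi_{\Phi^\perp}$ is a derivation for every face $\Phi$ (see [7, 13]). In agreement with [14, Rem. 2.9], the *quasi-interior* of a self-dual cone consists of the vectors that are strictly positive on all its nonzero elements.

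**Theorem 5.1** *The cone $P$ has the following properties:*

1° *$P$ is self-dual. Under its orthogonal automorphisms, the orbit of each unit vector of $P$ is dense in the set of unit vectors of $P$.*

2° *Every bounded operator satisfying (8) is scalar. The cone $P$ is not facially homogeneous.*

3° *Every bounded automorphism of $P$ is a positive multiple of an orthogonal operator.*

4° *A dense $G_\delta$ subset of $P$ consists of quasi-interior points that span extreme rays. In particular, the automorphisms of $P$ do not act transitively on its quasi-interior.*

**Proof:**

1° The cone $P$ is acute. If $v\in H$ is nonnegative on $P$, then its orthogonal projections onto the $F_n$ lie in $C_n$ and converge to $v$. So $P$ is self-dual. The second statement follows from Theorem 4.5 (1°), because $\operatorname{icor}K$ is dense in $P$ and the automorphisms in question extend to isometries of $H$.

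The other assertions use a common construction. Let $0\ne x\in C_n$ and $\alpha>0$. In $G:=F_n\oplus\mathbb R$, put
$$v:=(x,\alpha),\qquad w_y:=\big(y,-\alpha^{-1}\langle x,y\rangle\big)\quad(y\in F_n).$$
Every $w_y$ is orthogonal to $v$, and $C_n\cup\{v\}\cup\{w_y\mid y\in C_n\}$ is acute. Let $D$ be a self-dual cone containing this set. For a suitable $s>0$ we have $v+sw_e\in C_n$, so a multiple of $e$ dominates $v$. Hence $(G,D,e)$ is a finite system. Apply (U2) to the projection $G\to F_n\subseteq E$. We obtain embeddings $h:G\to E$ that are as close to the identity on $F_n$ as we wish. Put $\nu:=h(0,1)$.

2° Let $X$ satisfy (8). Then $\langle Xhv,hw_y\rangle=0$ for $y\in C_n$, hence for all $y\in F_n$. If $y\perp x$, this reads $\langle X(hx+\alpha\nu),hy\rangle=0$. Letting $\alpha\to0$ and $h|_{F_n}\to\mathrm{id}$, we get $\langle Xx,y\rangle=0$. Since $n$ can be increased, $Xx\in\mathbb Rx$. Thus every nonzero element of the convex cone $\bigcup_nC_n$ is an eigenvector. This cone has dense span, so $X$ is scalar.

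An embedding of $\mathbb R^2_+$ provides orthogonal nonzero vectors $p,q\in P$. If $\Phi$ is the face generated by $p$, then $\Pi_\Phi-\Pi_{\Phi^\perp}$ maps $p$ to $p$ and $q$ to $-q$. It is therefore not a derivation.

3° Let $S$ be a bounded automorphism. By self-duality, $T:=S^*S$ is one as well. Fix a unit vector $x\in\bigcup_nC_n$ and take $\alpha=1$. Perform the construction for all large $n$, with $|h_nz-z|\le|z|/n$ on $F_n$. The unit vectors $\nu_n$ are orthogonal to $h_n(F_n)$, so they tend weakly to zero.

Along a subsequence, $\langle T\nu_n,\nu_n\rangle\to c>0$ and $\langle T^{-1}\nu_n,\nu_n\rangle\to c'>0$, where $cc'\ge1$ by the Cauchy–Schwarz inequality. Passing to the limit in $\langle Th_nv,h_nw_y\rangle\ge0$ gives $\langle Tx-cx,y\rangle\ge0$ for all $y\in\bigcup_nC_n$. Hence $Tx-cx\in P$, and likewise $T^{-1}x-c'x\in P$. Pairing these vectors with $T^{-1}x$ and $Tx$, respectively, yields
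$$\langle Tx,x\rangle\langle T^{-1}x,x\rangle\le(cc')^{-1}\le1 .$$
This is the equality case of the Cauchy–Schwarz inequality for $T^{1/2}x$ and $T^{-1/2}x$. So $x$ is an eigenvector of $T$, and $T$ is scalar as in 2°.

4° For $y\in\bigcup_nF_n$ and $\varepsilon>0$, let $O(y,\varepsilon)$ be the set of $p\in P\setminus\{0\}$ such that
$$|\langle Q_{p/|p|}\,w,\,y\rangle|<\varepsilon\qquad\text{for all }w\in P\cap(p-P).$$
Such $w$ satisfy $|w|\le|p|$. Weak compactness therefore shows that $O(y,\varepsilon)$ is open in $P$.

It is also dense. Given $0\ne x\in C_n$, with $n$ so large that $y\in F_n$, the point $p:=hv$ can be taken arbitrarily close to $x$. Every $w\in P\cap(p-P)$ is orthogonal to the vectors $hw_z$ with $z\in C_n$. Together with $p$, these span $h(G)$. Hence $Q_{p/|p|}w\perp h(G)$, and the displayed quantity is at most $|p|\,|y-hy|$, which can be made less than $\varepsilon$.

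Intersect these sets over a countable dense set of vectors $y$ and all rational $\varepsilon>0$. By Baire's theorem, we obtain a dense $G_\delta$ set of points that span extreme rays.

The quasi-interior contains $\operatorname{icor}K$, so it is dense. Its complement in $P$ is the union of the sets
$$\{p\in P\mid\exists\,w\in P:\ |w|\le1,\ \langle w,e\rangle\ge1/m,\ \langle w,p\rangle=0\},\qquad m\in\mathbb N,$$
which are closed by weak compactness. So it is a dense $G_\delta$ set too. Finally, $e$ is a quasi-interior point that does not span an extreme ray. □

**Corollary 5.2** *There is a self-dual cone in a nonseparable Hilbert space that is not facially homogeneous, although its bounded automorphisms act transitively on all its nonzero points.*

**Proof:** Let $\hat H$ be the ultrapower of $H$ along a free ultrafilter on $\mathbb N$. Let $\hat P$ consist of the classes of bounded sequences in $P$. This cone is acute. Moreau's decomposition, applied coordinatewise, writes every element of $\hat H$ as a difference of two orthogonal elements of $\hat P$. Hence $\hat P$ is self-dual.

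Represent two unit vectors of $\hat P$ by unit vectors $p_n,q_n\in P$. By Theorem 5.1 (1°), there are orthogonal automorphisms $U_n$ of $P$ with $|U_np_n-q_n|\to0$. They induce an automorphism of $\hat P$ that maps the first vector to the second.

Finally, regard $H$ as a subspace of $\hat H$. The compression to $H$ of a derivation of $\hat P$ satisfies (8) for $P$, so it is scalar by Theorem 5.1 (2°). For orthogonal nonzero $p,q\in P$, no derivation of $\hat P$ can therefore map $p$ to $p$ and $q$ to $-q$. Facial homogeneity would provide one. □

## 6 Conclusions

For a complete system with a homogeneous cone, the condition $\langle k,\cdot\rangle\in\operatorname{icor}K'$ forces a Jordan structure. Without it, homogeneity on the intrinsic core and self-duality do not even restrict which closed, pointed, solid cones of finite dimension occur as retracts. Theorem 5.1 shows why the classical proofs cannot be adapted: they construct the product from derivations and positive definite automorphisms, and here all of these are scalar.

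In the separable Hilbert space $H$, the intrinsic core of $K$ lies in a single orbit, but the quasi-interior of $P$ does not. The cone in Corollary 5.2 is transitive on all nonzero points, but its space is not separable. We leave open whether a self-dual cone in a separable Hilbert space must be facially homogeneous when its bounded automorphisms act transitively on its entire quasi-interior.
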